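# Five Sites per Locus: Multi-Observation Elicitation of Species Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reconstruction of a species tree from many short loci, each with its own gene tree and its own substitution process. The standard methods are inconsistent when locus length is bounded, and the known remedies restrict the substitution process. We determine exactly how long a locus must be without such restrictions. Under the multispecies coalescent with general continuous-time substitution on $k$ states, $k+1$ sites per locus are necessary and sufficient, which for DNA means five. The estimator sums a product of two determinants over loci, and needs no molecular clock, stationarity or reversibility. If the loci share one topology but transition matrices may have negative determinants, the exact threshold is $2k$. The proofs treat the topology as a property to be elicited from several observations at once.

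## 1 Introduction

In phylogenomics, a species tree is estimated from many regions of the genome, called loci. Loci differ in two ways. Their gene trees disagree, which is modeled by the multispecies coalescent. Their substitution processes also differ, in rate and in base composition, both between loci and between lineages. The classical guarantees let the number of loci and the length of each locus tend to infinity. Recombination, however, keeps loci short.

Can the tree be recovered when only the number of loci grows? Roch and Warnow (2015) raised this question and gave positive answers under a molecular clock. Roch, Nute and Warnow (2019) then showed that both standard approaches are inconsistent at every fixed locus length: partitioned maximum likelihood, and summarizing maximum likelihood gene trees. Steel (2011) had asked the related question of whether any method is consistent when the data share no common mechanism. The positive results so far assume a clock, a process common to the loci, or a special family of rate matrices. To our knowledge, it was open whether any bounded length suffices for the coalescent with general, locus-specific substitution.

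We settle this using an idea of Casalaina-Martin, Frongillo, Morgan and Waggoner (2017), who study losses that score a report against $m$ i.i.d. observations. The expectation of such a loss is a polynomial of degree $m$ in the underlying distribution. A property cannot be elicited if the convex hulls of two level sets meet in the space of $m$-fold products, but these hulls may come apart as $m$ grows. For us the observations are the sites of a locus and the property is the topology. The convex hulls are exactly what heterogeneity among loci produces.

The resulting estimator is simple. For taxa $a,b$, let $F_{ab}$ be the $k\times k$ matrix counting the sites of a locus at which $a$ has state $i$ and $b$ has state $j$. On each set of four taxa, choose the split $ab|cd$ that maximizes

$$\sum_{\text{loci}}\det F_{ab}\,\det F_{cd}.$$

In Section 4 we prove that no method works with $k$ sites per locus, because one distribution of data is then compatible with every tree. In Section 5 we show that the rule above works with $k+1$ sites. These sections also establish the threshold $2k$ when determinants may be negative. In Section 6 we bound the number of loci required, and construct gene tree estimates from $k+1$ sites that make the summary method ASTRAL consistent without a clock.

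### 1.1 Related work

Determinants identify the tree from one long alignment under the general Markov model (Steel, 1994). Mixtures of single sites, our case $m=1$, can be unidentifiable (Steel, Székely and Hendy, 1994; Matsen, Mossel and Steel, 2008). Our perturbation of star trees is in the spirit of those papers. Štefankovič and Vigoda (2007) proved the duality between overlapping hulls and linear tests for $m=1$. Rhodes and Sullivant (2012) obtain generic identifiability with a bounded number of mixture components. We need neither restriction.

Under the coalescent, Dasarathy, Nowak and Roch (2015) handle Jukes–Cantor loci of any length. Chifman and Kubatko (2015) and Long and Kubatko (2019) prove generic identifiability for reversible models. Allman, Long and Rhodes (2019) allow mixtures of reversible models on ultrametric trees. The closest method is CASTER (Zhang, Nielsen and Mirarab, 2025), which sums quartet scores of sites or pairs of sites, and is consistent under rate variation for certain stationary reversible models. Our coalescent step adapts the exchangeability argument used there and by Allman, Degnan and Rhodes (2011).

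For $k=4$ and five sites, the expectations of our scores are degree-five Markov invariants, the "squangles" of Sumner et al. (2008). Holland, Jarvis and Sumner (2013) use them on a single alignment, and Sumner et al. (2017) analyze the binary analogue, including its sign. These polynomials are therefore not new. We know of no earlier proof of their sign for general $k$, or of either threshold.

## 2 Preliminaries

Fix states $\Sigma=\{1,\dots,k\}$ with $k\ge2$, and a set $X$ of $n\ge4$ taxa. A *site* is an element of $\Sigma^X$. A *locus* $x$ is a list of $m$ sites, and $x_a\in\Sigma^m$ is its sequence at taxon $a$. We write $p^m$ for the law of $m$ independent sites with law $p$. A *topology* is an unrooted binary tree with leaves $X$. On any four taxa it displays one of the three *quartets* $ab|cd$, $ac|bd$, $ad|bc$, and these quartets determine it.

**Definition 1 (General Markov model).** Root a topology $\tau$ at any vertex. Draw the root state from a positive distribution, and pass it along each edge through a transition matrix with positive entries and nonzero determinant. The set of resulting site laws is $\mathrm{GM}(\tau)$. Requiring all determinants to be positive gives $\mathrm{GM}^+(\tau)$.

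A continuous-time process with rate matrices $Q(s)$ has determinant $\exp\int\operatorname{tr}Q(s)\,ds>0$. The choice of root is immaterial. Indeed, reversing an edge with end distributions $\pi,\pi'$ replaces $M$ by $\operatorname{diag}(\pi')^{-1}M^\top\operatorname{diag}(\pi)$, which preserves positivity and the sign of the determinant.

If $\tau$ displays $ab|cd$, the marginal law on these four taxa is

$$p=\sum_{i,j}P_{ij}\;A_i\otimes B_i\otimes C_j\otimes D_j. \tag{1}$$

Here $P$, which has positive entries, is the joint law of the states at the two inner vertices of the quartet. The matrices $A,B,C,D$ lead from those vertices to the leaves, and subscripts denote rows.

**Definition 2 (Coalescent model).** A *species tree* is a rooted binary tree on $X$ with positive edge lengths and an infinite edge above the root. One lineage starts at each leaf and moves upward. Any two lineages in the same edge merge at rate one, producing a gene tree $G$.

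A *regime* assigns measurably to each point $z$ of the species tree a rate matrix $Q(z)$, with off-diagonal entries bounded above and away from zero. Let $M_{z,z'}$ be the resulting transition matrix from $z$ down to $z'$. The regime also includes distributions $\pi_z$ satisfying $\pi_zM_{z,z'}=\pi_{z'}$.

A site starts with law $\pi_z$ at the root $z$ of $G$ and evolves independently down its branches. Call its law $p_G$. The law of a locus is $\mathbb E_G[p_G^m]$.

Almost surely, $p_G$ lies in $\mathrm{GM}^+$ of the topology of $G$.

Each of our three models assigns to $\tau$ a set $\mathcal L_m(\tau)$ of locus laws. For $\mathrm{GM}$ and $\mathrm{GM}^+$, it consists of the laws $p^m$. For the coalescent model, it consists of the locus laws of all regimes on all species trees with unrooted topology $\tau$. Every locus may use a different member of $\mathcal L_m(\tau)$.

**Definition 3 (Identifiable, elicitable).** The topology is *$m$-identifiable* if no mixture of members of $\mathcal L_m(\tau)$ equals a mixture of members of $\mathcal L_m(\tau')$ when $\tau\ne\tau'$. It is *$m$-elicitable* if there is a loss $\ell(\sigma,x)$ such that, for every $\tau$ and every $\mu\in\mathcal L_m(\tau)$, the unique topology $\sigma$ minimizing $\mathbb E_\mu\,\ell(\sigma,x)$ is $\tau$.

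Elicitability implies identifiability, since strict inequalities between expected losses survive mixing. Both persist as $m$ grows, since extra sites can be ignored.

**Theorem 1.** *Let $n\ge4$ and $k\ge2$.*

1. *In the coalescent model and in $\mathrm{GM}^+$, the topology is $m$-identifiable if and only if $m\ge k+1$.*
2. *In $\mathrm{GM}$, it is $m$-identifiable if and only if $m\ge2k$.*

*In each model, it is $m$-elicitable whenever it is $m$-identifiable.*

### 2.1 Illustrative example

Take two states, written $0$ and $1$, and three sites. Map a sequence $y$ to

$$\varphi(y)=(y_2-y_1,\;y_3-y_1,\;y_3-y_2).$$

After a transition matrix $M$, the expected state at site $s$ is a constant plus $(\det M)\,y_s$. The expected value of $\varphi$ is therefore multiplied by $\det M$.

Now let $U,V$ be the sequences at the inner vertices of $ab|cd$. On average, taxa $a$ and $b$ show multiples of $\varphi(U)$, while $c$ and $d$ show multiples of $\varphi(V)$. Pairing the four vectors correctly by inner products gives $\|\varphi(U)\|^2\|\varphi(V)\|^2$. Pairing them incorrectly gives $\langle\varphi(U),\varphi(V)\rangle^2$, with the same scalar factor. When that factor is positive, Cauchy–Schwarz favors the correct pairing. With two sites, $\varphi$ would be a scalar and all pairings would tie.

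## 3 Geometric Fundamentals

Locus laws are invariant under permuting sites, so they lie in the space $\mathrm{Sym}^m$ of symmetric $m$-tensors over $\mathbb R^{\Sigma^X}$. A linear functional on this space is a symmetric $m$-linear form $H$. Its value at $p^m$ is the homogeneous polynomial $h(p)=H(p,\dots,p)$.

Separating the convex hulls of the sets $\mathcal L_m(\tau)$ is thus a question about signs of polynomials of degree $m$. Our lower bounds show that the hulls meet, which is the obstruction of Casalaina-Martin et al. (2017). Our upper bounds generalize the example.

**Definition 4 (Weight, score).** A map $\varphi:\Sigma^m\to\mathbb R^d$ has *weight* $w$ if

$$\mathbb E[\varphi(y')\mid y]=(\det M)^w\varphi(y)$$

whenever $y'$ is obtained by passing the sites of $y$ independently through a transition matrix $M$. Its *quartet scores* are

$$W_{ab|cd}(x)=\langle\varphi(x_a),\varphi(x_b)\rangle\,\langle\varphi(x_c),\varphi(x_d)\rangle.$$

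**Lemma 2.** *Let $\varphi$ have weight $w$, and let $p$ have the form (1). Under $p^m$, the scores $W_{ac|bd}$ and $W_{ad|bc}$ have the same mean. The mean of $W_{ab|cd}$ equals this common value plus*

$$\gamma(p)=\det(ABCD)^w\;\mathbb E\Big[\|\varphi(U)\|^2\|\varphi(V)\|^2-\langle\varphi(U),\varphi(V)\rangle^2\Big], \tag{2}$$

*where the pairs $(U_s,V_s)$, $s\le m$, are i.i.d. with law $P$.*

*Proof.* Condition on the inner sequences $U,V$. The four leaf sequences are then independent, and their images under $\varphi$ have means

$$(\det A)^w\varphi(U),\quad(\det B)^w\varphi(U),\quad(\det C)^w\varphi(V),\quad(\det D)^w\varphi(V).$$

Each score is linear in each of the four vectors, so we may substitute these means. ∎

Scores give a loss on topologies:

$$\ell(\sigma,x)=-\sum_{t\text{ displayed by }\sigma}W_t(x).$$

This loss elicits the topology provided that

$$\mathbb E_\mu W_t>\mathbb E_\mu W_{t'} \tag{3}$$

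for all $\mu\in\mathcal L_m(\tau)$, all quartets $t$ displayed by $\tau$, and all $t'\neq t$ on the same taxa.

## 4 Lower Bounds via Geometry

A *star law* is a site law $\sum_{i=1}^k\pi_i\bigotimes_{a\in X}(M_a)_i$, where the $M_a$ are transition matrices. Both lower bounds find a mixture of star laws that every topology can reproduce.

### 4.1 At most $k$ sites

Let $\mathcal S$ be the set of star laws with $\pi$ positive and $M_a=\exp Q_a$, where each rate matrix $Q_a$ has positive off-diagonal entries. The next lemma is a version of the standard fact that a $k$th secant variety has no equations of degree at most $k$ (see Landsberg and Manivel, 2004).

**Lemma 3.** *If $m\le k$, then $\{p^m:p\in\mathcal S\}$ spans $\mathrm{Sym}^m$.*

*Proof.* Suppose that $H(p,\dots,p)=0$ on $\mathcal S$. Near zero, the exponential is a diffeomorphism from matrices with row sums zero to matrices with row sums one. So the parameters $(\pi,(M_a))$ fill an open subset of the affine space in which $\pi$ and all rows sum to one. The polynomial identity extends to that whole space, and by homogeneity to all $\pi\in\mathbb R^k$.

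Given any sites $\omega_1,\dots,\omega_k$, choose the rows to be unit vectors so that $p=\sum_i\pi_ie_{\omega_i}$. The coefficient of $\pi_1\cdots\pi_m$ is $m!\,H(e_{\omega_1},\dots,e_{\omega_m})$, and it must vanish. Hence $H=0$. ∎

**Theorem 4.** *If $m\le k$, there is one distribution $\mu$ which, on every species tree, is a finite mixture of the locus laws of regimes. It is also a finite mixture of $\mathrm{GM}^+$ locus laws on every topology.*

*Proof.* By Lemma 3, choose $p_1,\dots,p_d\in\mathcal S$ whose $m$th powers form a basis of $\mathrm{Sym}^m$. Put $\mu=\frac1d\sum_lp_l^m$.

Fix a species tree, and let $p_l$ have parameters $\pi,(Q_a)$. On the pendant edge of $a$, use the rate matrix $Q_a$ divided by the length of that edge. On all other edges use $\eta(\mathbf 1\pi-I)$, at its equilibrium $\pi$. Call the resulting locus law $\mu_{l,\eta}$.

No lineages merge in pendant edges, so $p_G\to p_l$ for each $G$ as $\eta\to0$. By bounded convergence, $\mu_{l,\eta}\to p_l^m$. For small $\eta>0$, the $\mu_{l,\eta}$ therefore still form a basis in which $\mu$ has positive coordinates. These coordinates sum to one because all the tensors have total mass one.

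For $\mathrm{GM}^+$, argue in the same way with $\exp Q_a$ on pendant edges, $\exp(\eta(\mathbf 1\pi-I))$ on inner edges, and law $\pi$ at an inner root. ∎

### 4.2 Fewer than $2k$ sites with arbitrary determinants

For $m>k$ the star laws do satisfy equations, and dimension alone no longer suffices. We show instead that these equations cannot keep one sign unless they vanish.

Take $n=4$. Let $\mathcal C$ be the cone of tensors (1), with $P$ and all the vectors $A_i,B_i,C_j,D_j$ arbitrary and nonnegative. Let $\mathcal C_0$ be the subset with $P$ diagonal.

**Lemma 5.** *Let $h$ be a homogeneous polynomial of degree $m<2k$. If $h\ge0$ on $\mathcal C$ and $h=0$ on $\mathcal C_0$, then $h=0$ on $\mathcal C$.*

The proof is in Appendix A.

**Theorem 6.** *If $m<2k$, the topology is not $m$-identifiable in $\mathrm{GM}$.*

*Proof.* First let $n=4$. For a quartet $t$, let $K_t$ be the closed convex hull of $\mathcal L_m(t)$. Positive nonsingular parameters are dense, so $K_{ab|cd}$ contains $p^m$ for every probability tensor $p\in\mathcal C$. In particular, each $K_t$ contains the convex hull $K_0$ of the $m$th powers of all star laws. Choose $\mu$ in the relative interior of $K_0$.

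Suppose that $\mu$ lies on the relative boundary of $K_{ab|cd}$. Then some affine functional is zero at $\mu$, nonnegative on $K_{ab|cd}$, and not identically zero there. We may take it to be linear, since all points have mass one. It vanishes on $K_0$ because $\mu$ is relatively interior to $K_0$. Its polynomial then contradicts Lemma 5.

By symmetry, $\mu$ lies in the relative interior of all three $K_t$. A convex set contains the relative interior of its closure, so $\mu$ is a finite mixture from each $\mathcal L_m(t)$.

For $n>4$, replace one leaf by a subtree with fixed transition matrices. This applies the same channel to all three mixtures, so they remain equal. ∎

## 5 Losses Attaining the Thresholds

For a sequence $y$, let $E(y)$ be the matrix whose row $s$ is the unit vector $e_{y_s}$. For $y\in\Sigma^k$, put $\operatorname{sgn}(y)=\det E(y)$. This is $\pm1$ if $y$ uses every state, and $0$ otherwise.

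**Lemma 7.** *The map $\operatorname{sgn}$ has weight one.*

*Proof.* Given $y$, the rows of $E(y')$ are independent, and $E(y')$ has mean $E(y)M$. The determinant is linear in each row, so its mean is $\det(E(y)M)$. ∎

### 5.1 Positive determinants

Take $m=k+1$, and let

$$\varphi(y)_s=\operatorname{sgn}(y\text{ with site }s\text{ deleted}).$$

This map has weight one. By the Cauchy–Binet formula, $\langle\varphi(x_a),\varphi(x_b)\rangle=\det\big(E(x_a)^\top E(x_b)\big)$. Its scores are therefore those of the introduction:

$$W_{ab|cd}=\det F_{ab}\,\det F_{cd}. \tag{4}$$

If $y$ misses a state, then $\varphi(y)=0$. Otherwise $\varphi(y)$ has exactly two nonzero entries, each $\pm1$, at the two sites that carry the same state. In particular, $|W_t|\le4$.

**Proposition 8.** *The scores (4) satisfy (3) in $\mathrm{GM}^+$. More precisely,*

$$\gamma(p)\ \ge\ 3\det(ABCD)\,P_{12}\prod_{i=1}^kP_{ii}\ >\ 0. \tag{5}$$

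*Proof.* The integrand in (2) is nonnegative. Consider the outcome $U=(1,\dots,k,1)$ and $V=(1,\dots,k,2)$, which has probability $P_{12}\prod_iP_{ii}$. The vectors $\varphi(U)$ and $\varphi(V)$ have supports $\{1,k+1\}$ and $\{2,k+1\}$, so the integrand equals $4-1$. ∎

### 5.2 Arbitrary determinants

To remove the sign, we multiply two determinants computed on disjoint samples, as Kong (2020) does in peer prediction. Take $m=2k$. For each set $I$ of $k$ sites, let

$$\psi(y)_I=\operatorname{sgn}(y_I)\operatorname{sgn}(y_{I^c}).$$

**Proposition 9.** *The scores of $\psi$ satisfy (3) in $\mathrm{GM}$.*

*Proof.* By Lemma 7 and independence, $\psi$ has weight two. The factor in front of (2) is thus positive. Since $P$ has positive entries, it suffices to find $U,V$ with $\psi(U)$ and $\psi(V)$ linearly independent.

A sequence $y$ that uses each state twice defines a perfect matching of the sites. Then $\psi(y)_I\ne0$ exactly when $I$ contains one site from each pair. This support determines the matching, since two sites are matched exactly when no such $I$ contains both. As $k\ge2$, we can choose $U,V$ with different matchings. Their images are nonzero and have different supports. ∎

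### 5.3 The coalescent

We return to the scores (4). A gene tree now pushes the expected scores toward its own quartet, which may be wrong. The wrong contributions cancel.

**Theorem 10.** *In the coalescent model, let $t$ be the quartet displayed by the species tree on four taxa, and let $t'$ be another quartet on them. Let $z^*$ be the lowest vertex ancestral to at least three of the four taxa. Let $\mathcal E$ be the event that two of their lineages merge below $z^*$. Then*

$$\mathbb EW_t-\mathbb EW_{t'}=\mathbb E\big[\gamma(p_G)\,\mathbf 1_{\mathcal E}\big]>0.$$

*Proof.* The four lineages themselves follow the coalescent, so we may discard the others. Write $t(G)$ for the quartet of the gene tree. By Lemma 2,

$$\mathbb EW_t-\mathbb EW_{t'}=\mathbb E\Big[\gamma(p_G)\big(\mathbf 1\{t(G)=t\}-\mathbf 1\{t(G)=t'\}\big)\Big]. \tag{6}$$

Label the taxa so that the rooted species quartet is $(((a,b),c),d)$ or $((a,b),(c,d))$. Then $t=ab|cd$. Below $z^*$, only the pairs $a,b$ and $c,d$ can merge. Hence $t(G)=t$ on $\mathcal E$. This event has positive probability, and $\gamma(p_G)>0$ by Proposition 8. It remains to show that $\mathcal E^c$ contributes nothing to (6).

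On $\mathcal E^c$, the lineages of $a,b,c$ reach $z^*$ separately. Let $G'$ be the gene tree with these three lineages cut at $z^*$. Let $p_{G'}$ be the joint law of their states there and the state at leaf $d$. The law $p_G$ is obtained by passing the first three coordinates independently through $M_{z^*,a}$, $M_{z^*,b}$ and $M_{z^*,c}$. Since $\varphi$ has weight one, this multiplies all three expected scores by

$$\delta=\det M_{z^*,a}\,\det M_{z^*,b}\,\det M_{z^*,c}>0,$$

which does not depend on $G$. Thus $\gamma(p_G)=\delta\,\gamma(p_{G'})$.

Given $\mathcal E^c$, the law of $G'$ is invariant under permuting the labels $a,b,c$. Such a permutation only permutes the coordinates of $p_{G'}$. It preserves $\gamma(p_{G'})$, which is the largest expected score minus the smallest. These permutations act transitively on the three quartets. Therefore, given $\mathcal E^c$, the quartet $t(G)$ is uniform and independent of $\gamma(p_G)$, and the contribution to (6) is zero. ∎

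*Proof of Theorem 1.* Theorems 4 and 6 give the lower bounds. Propositions 8 and 9 and Theorem 10 give (3), and hence elicitability, at the matching lengths. ∎

## 6 Multi-Observation Species Tree Estimation

Consider $N$ independent loci of length $k+1$, with laws $\mu_1,\dots,\mu_N$. Each is a member of $\mathcal L_{k+1}(\tau)$ in the coalescent model, or a mixture of members. On every four taxa, select the quartet with the largest total score (4). Output the topology that displays the selected quartets, if there is one. This takes polynomial time, and the output minimizes the empirical loss.

Define the margin

$$\Delta=\min_{t,t'}\frac1N\sum_{l=1}^N\mathbb E_{\mu_l}[W_t-W_{t'}],$$

where the minimum is over the pairs in (3).

**Theorem 11.** *The estimator returns $\tau$ with probability at least*

$$1-2\binom n4e^{-N\Delta^2/128}.$$

*In particular, it is consistent when the loci are drawn from any fixed mixture.*

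*Suppose further that, at every locus, off-diagonal rates lie in $[r,R]$, root-to-leaf distances are at most $L$, and non-pendant edges have length at least $f$, where $f\le1$. Then $\Delta\ge cf$ for a constant $c=c(k,r,R,L)>0$.*

*Proof.* Each difference $W_t-W_{t'}$ lies in $[-8,8]$. Apply Hoeffding's inequality and a union bound over the $2\binom n4$ comparisons. For a fixed mixture, $\Delta$ does not depend on $N$ and is positive by Theorem 10. The last claim is proved in Appendix B. ∎

Within these bounds, $O(f^{-2}\log(n/\varepsilon))$ loci give error probability at most $\varepsilon$, even if an adversary chooses the regime of every locus in advance. For comparison, Mossel and Roch (2017) show that order $f^{-2}$ loci of fixed length are needed to detect a branch of length $f$ even under Jukes–Cantor substitution.

### 6.1 A consistent summary method

A summary method estimates one gene tree topology per locus and then discards the sequences. The exact version of ASTRAL (Mirarab et al., 2014) returns the topology that shares the most quartets with its input trees. We show that the inconsistency found by Roch, Nute and Warnow (2019) can be removed by changing only the gene tree estimator.

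**Theorem 12.** *There is a randomized map from a locus of length $k+1$ to a topology with the following property. If the loci are drawn independently from any fixed mixture of members of $\mathcal L_{k+1}(\tau)$ in the coalescent model, then exact ASTRAL applied to their images returns $\tau$ with probability tending to one.*

*Proof.* The map has three steps.

1. Choose a set $J$ of four taxa uniformly. Let $\overline W$ be the average of its three scores. Vote for the quartet $t$ with probability $\frac13+\frac1{16}(W_t-\overline W)$. This is a distribution because $|W_t-\overline W|\le16/3$.
2. Build a rooted tree on $J$. With probability $2/3$, root the voted quartet on a uniformly chosen pendant edge. Otherwise choose one of the other two quartets uniformly and root it on its inner edge.
3. Substitute this rooted tree for the leaf $*$ of a uniform topology on $(X\setminus J)\cup\{*\}$. If $n=4$, simply suppress the root.

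Whatever the vote, each rooted triple in step 2 is uniform. By symmetry it suffices to check the vote $ab|cd$ and the taxa $a,b,c$. The pendant rootings give $ab|c$, $ac|b$, $bc|a$ total probabilities $\frac13,\frac16,\frac16$. The inner rootings add $0,\frac16,\frac16$.

Now fix a set $I$ of four taxa. If $|I\cap J|\le2$, the output quartet on $I$ does not depend on step 2. If $|I\cap J|=3$, it is determined by a uniform rooted triple. So given $J\ne I$, its law does not depend on the data, and it is uniform by symmetry of the labels. Given $J=I$, it equals the vote with probability $\frac23$, and each alternative with probability $\frac16$. Hence, for quartets $t,t'$ on $I$,

$$\Pr[\text{output displays }t]-\Pr[\text{output displays }t']=\frac{\mathbb EW_t-\mathbb EW_{t'}}{32\binom n4}.$$

By Theorem 10, the quartet of $\tau$ is strictly the most probable on every $I$. The law of large numbers completes the proof. ∎

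These gene trees are individually poor estimates. The theorem shows that short loci and the discarding of sequences do not by themselves force inconsistency.

## 7 Conclusion and Future Work

For DNA, five sites per locus determine the unrooted species tree under arbitrary variation of the substitution process across loci and lineages, and four do not. The main assumption is that these five sites share a gene tree and a regime. It would be useful to know how much recombination or rate variation among them can be tolerated. Other open questions are the exact threshold for locus-specific reversible models, and whether the root can also be recovered from loci of bounded length.

## Appendix A. Nonnegative Polynomials: Proof of Lemma 5

Write $h(p)=H(p,\dots,p)$ with $H$ symmetric and $m$-linear, and put $T_{ij}=A_i\otimes B_i\otimes C_j\otimes D_j$. Let $\nu$ range over $k\times k$ matrices of nonnegative integers with sum $m$. Let $H_\nu$ be the value of $H$ on the list containing $\nu_{ij}$ copies of each $T_{ij}$. This is a polynomial in the vectors $A_i,B_i,C_j,D_j$, and

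$$h\Big(\sum_{i,j}P_{ij}T_{ij}\Big)=\sum_\nu\binom m\nu P^\nu H_\nu, \tag{7}$$

where $\binom m\nu$ is the multinomial coefficient. Call $\nu$ *active* if $H_\nu$ is not the zero polynomial. Suppose that an active matrix exists, and let $s$ be the least support size of one.

**Step 1: $s>k$.** A nonnegative combination of at most $k$ nonnegative tensors $T_{ij}$ lies in $\mathcal C_0$. So (7) vanishes whenever $P$ is supported on at most $k$ cells. Comparing coefficients shows that no $\nu$ with such a support is active.

**Step 2: a nonnegative coefficient.** Among the supports of size $s$ of active matrices, choose one, $Z$, that meets as many rows as possible. By minimality, every active matrix supported inside $Z$ has support exactly $Z$.

Number the cells of $Z$ by $e=1,\dots,s$. Set $P_e=\lambda^{(m+1)^e}$ on $Z$, and $P=0$ elsewhere. Distinct matrices supported in $Z$ give distinct powers of $\lambda$. Let $\nu$ be the active one with the highest power. If $H_\nu$ were negative at some choice of nonnegative vectors, then (7) would be negative there for large $\lambda$. Hence $H_\nu\ge0$ on nonnegative vectors.

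**Step 3: some row of $\nu$ has sum one.** If all $k$ rows are nonzero, this follows from $m<2k$.

Otherwise some row $i'$ is zero. Since $s>k>m/2$, some entry $\nu_{ij}$ equals one. Suppose that row $i$ has another nonzero entry. Move the unit from $(i,j)$ to $(i',j)$, obtaining $\nu'$. Setting $(A_{i'},B_{i'})=(A_i,B_i)$ turns $H_{\nu'}$ into $H_\nu$, so $\nu'$ is active. Its support has size $s$ and meets more rows than $Z$, a contradiction. So row $i$ has sum one.

**Step 4: contradiction.** Let $(i,j)$ be the only nonzero cell in a row of sum one. A multilinear form that is nonnegative on nonnegative vectors has nonnegative coefficients. If it also vanishes at a tuple of strictly positive vectors, it is therefore zero. We apply this in two cases.

*Case 1: column $j$ contains another cell $(i',j)$ of $Z$.* Fix all vectors other than $A_i,B_i$ at arbitrary strictly positive values. Then $H_\nu$ is a nonnegative bilinear form in $(A_i,B_i)$. Its value at $(A_{i'},B_{i'})$ is a value of $H_{\nu'}$, where $\nu'$ moves the unit from $(i,j)$ to $(i',j)$. Since $\nu'$ has support size $s-1$, this value is zero. So the form is zero.

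*Case 2: $(i,j)$ is also alone in its column.* Choose any other cell $(i',j')$ of $Z$, so that $i'\neq i$ and $j'\neq j$. Fix all vectors other than $A_i,B_i,C_j,D_j$ at arbitrary strictly positive values. Then $H_\nu$ is a nonnegative four-linear form in those four vectors. It vanishes at $(A_{i'},B_{i'},C_{j'},D_{j'})$, again because the support drops to size $s-1$. So the form is zero.

In both cases $H_\nu$ vanishes on an open set, contradicting that $\nu$ is active. Hence no matrix is active, and (7) is identically zero. ∎

## Appendix B. The Margin: Proof of the Last Claim of Theorem 11

It suffices to treat one species tree, one regime and four taxa. Label the taxa as in the proof of Theorem 10. Consider the following event, which is contained in $\mathcal E$.

1. The lineages of $a$ and $b$ merge, at a point $u$, within distance $f$ above their most recent common ancestor in the species tree.
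2. No other merger among the four lineages occurs until distance one above the root of the species tree.
3. During the next unit of length, the lineage of $a,b$ merges with that of $c$ at a point $v$, and then with that of $d$ at a point $z$.

The first condition has probability $1-e^{-f}\ge f/2$. Given the first, the second has probability at least $e^{-3(L+1)}$. Given both, the third has an absolute probability $\kappa>0$.

Put

$$\rho=\min(1,r)\,e^{-kR(L+2)},\qquad \zeta=e^{-k^2R(L+2)}.$$

Along any downward path of length between $1$ and $L+2$, every transition probability is at least $\rho$. This follows by considering histories with no substitution or exactly one. Every point has an ancestor at distance one, so every distribution of the regime has entries at least $\rho$. Along any downward path of length at most $L+2$, the determinant is at least $\zeta$.

On our event, the inner vertices of the gene quartet are $u$ and $v$, so

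$$P_{ij}=\pi_v(j)\,M_{v,u}(j,i)\ge\rho^2.$$

The matrices $A=M_{u,a}$, $B=M_{u,b}$ and $C=M_{v,c}$ each have determinant at least $\zeta$. The remaining matrix is

$$D=\operatorname{diag}(\pi_v)^{-1}M_{z,v}^\top\operatorname{diag}(\pi_z)\,M_{z,d},$$

and its determinant is at least $\rho^k\zeta^2$. By (5), $\gamma(p_G)\ge3\rho^{3k+2}\zeta^5$ on this event. Since $\gamma(p_G)\geq0$ everywhere, Theorem 10 gives

$$\mathbb EW_t-\mathbb EW_{t'}\ \ge\ \tfrac32\,\kappa\,e^{-3(L+1)}\rho^{3k+2}\zeta^5\,f.\qquad∎$$
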